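\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Bs}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\LARGE\bf Policy Iteration for Linear-Quadratic Mean-Field Tracking Games:\\
Convergence and Rates Beyond the Contraction Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-in-time policy iteration of Zaman, Zhang, Miehling and Ba\c{s}ar approximates non-stationary equilibria of linear-quadratic mean-field games with discount factor $\gamma$. Its convergence guarantee requires a scalar state and a contraction condition. We remove both requirements. We consider stabilizable and observable agents, in any dimension, who track either the mean-field or its image under a linear map that is nonexpansive for the state cost. We prove that in every such game the iterates converge, at each fixed time, to an equilibrium. If the state matrix has no eigenvalue of modulus $\gamma^{-1/2}$, convergence is geometric in a discounted $\ell^2$ norm, with an explicit rate and stopping rule. If it has such eigenvalues and the agents track the mean-field itself, then for almost every initial mean the error at time one after $k$ iterations has exact order $k^{-1/(2m)}$, where $m$ is the size of the largest associated Jordan block. For the same cost, a finite-dimensional read-out of the iterates converges uniformly in time whenever no eigenvalue has modulus in $[1,1/\gamma]$.
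\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \cite{huang2006,lasry2007} replace the interaction of many agents by the response of one agent to the population. The Nash certainty equivalence (NCE) principle suggests a way to find a mean-field equilibrium (MFE): guess the mean-field, compute the optimal policy against it, update the guess, and repeat. In linear-quadratic MFGs (LQ-MFGs) each round is a tracking problem \cite{huang2007}.

For the discrete-time discounted game, Zaman, Zhang, Miehling and Ba\c{s}ar \cite{zaman2020} made this routine implementable. They observed that their update preserves sequences with a geometric tail, so that every iterate has finitely many parameters. Their main theorem \cite[Thm.~2]{zaman2020} concerns scalar states. It bounds the uniform error after $k$ rounds by a multiple of $T_p^k$, under the assumption that a model-dependent constant $T_p$ is less than one. The multivariate case was left open there. Later work on vector states with average cost assumes stronger small-gain conditions \cite{zaman2020rl,aggarwal2022}. These require, in particular, that the optimal closed-loop matrix have norm less than one, which fails for a double integrator in its usual coordinates, whatever the cost weights. Contraction conditions also underlie recent infinite-horizon results for regularized MFGs \cite{aydin2026var,yan2026}.

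Two other lines of work avoid such conditions. The first treats finite horizons by operator-theoretic methods; see \cite{aydin2026mono} for a recent example. Closest to us, Grammatico, Parise, Colombino and Lygeros \cite{grammatico2016} give matrix inequalities under which the aggregate best response is nonexpansive, and deduce convergence of fixed-point iterations over compact strategy sets. The idea of replacing contraction by nonexpansiveness in a weighted norm is taken from their work. Their argument does not cover the present problem, because the update of \cite{zaman2020} is not the aggregate best response, and because on an infinite horizon it may have no fixed point in the relevant Hilbert space. The second line dispenses with the iteration. Chen and Huang \cite{chen2018} solve continuous-time LQ-MFGs through an invariant subspace, assuming a spectral splitting and a graph condition. When the model is known and such conditions hold, direct methods are efficient. Our subject is instead the NCE iteration itself, which is the template for decentralized and learning schemes.

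\vspace{5pt}
\noindent\textbf{Contribution.}
We study the iteration of \cite{zaman2020}, without damping or averaging, for stabilizable and observable agents in any dimension. The agents track $\Gamma\bar z_t$, where $\bar z$ is the mean-field and $\Gamma^\top Q\Gamma\preceq Q$ for the state weight $Q$. The games of \cite{zaman2020} satisfy these conditions for all values of their coefficients.
({\bf 1}) We show that the iterates always converge, at each fixed time, to an MFE. Existence of the MFE is part of the conclusion.
({\bf 2}) We give rates. For $\Gamma=I$ they form a dichotomy: convergence is geometric unless the state matrix has an eigenvalue of modulus $\gamma^{-1/2}$, and then the exact order is $k^{-1/(2m)}$, with $m$ the size of the largest such Jordan block.
({\bf 3}) For $\Gamma=I$, we obtain accuracy uniformly in time from a read-out of the iterates, provided that no eigenvalue of the state matrix has modulus in $[1,1/\gamma]$. In the scalar case, with a zero initial tail, we find the exact rate, which improves on the contraction bound.
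The proofs rest on a dissipation inequality for the update, and on a Riccati equation for the generating function of the iterates.

\vspace{5pt}
\noindent\textbf{Outline.}
Section~\ref{sec:model} sets up the game, and Section~\ref{sec:MFE} recalls the tracking controller and the update operator. Section~\ref{sec:PI} contains the algorithm and the main results. Section~\ref{sec:ex} works through examples, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Linear Quadratic Mean-Field Game Model}
\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $|v|_Q^2=v^*Qv$, $\|\cdot\|$ for the spectral norm of a matrix, and $\rho(\cdot)$ for its spectral radius.

We work directly in the infinite-population limit. The state $z_t\in\RR^d$ of the generic agent obeys
\begin{equation}
z_{t+1}=Az_t+Bu_t+w_t .
\end{equation}
Here $z_0$ has mean $\nu_0$ and finite covariance. The noises $w_t$ are i.i.d., centered, of finite covariance, and independent of $z_0$. A control law $\mu=(\mu_0,\mu_1,\ldots)$ chooses $u_t$ from the agent's own history. Against a deterministic sequence $\bar z=(\bar z_0,\bar z_1,\ldots)$ it costs
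\begin{equation}
J(\mu,\bar z)=\sum_{t=0}^\infty\gamma^t\,\EE_\mu\big[\,|z_t-\Gamma\bar z_t|_Q^2+|u_t|_R^2\,\big]\in[0,\infty],
\end{equation}
where $\gamma\in(0,1)$, $Q\succeq0$, $R\succ0$ and $\Gamma\in\RR^{d\times d}$.

\begin{definition}
A pair $(\mu^*,\bar z^*)$ is an MFE if $\mu^*$ minimizes $J(\cdot,\bar z^*)$, the minimum is finite, and $\EE_{\mu^*}[z_t]=\bar z^*_t$ for all $t$.
\end{definition}

Unlike \cite{zaman2020}, we do not require $\bar z^*$ to be bounded, since some games have no bounded equilibrium (Example~\ref{ex:scalar}). The following assumption is in force throughout, except in Proposition~\ref{prop:sharp}.

\begin{assumption}\label{asm}
(i) The pair $(\sqrt\gamma A,B)$ is stabilizable and the pair $(A,Q)$ is observable.
(ii) $Q_\Gamma:=Q-\Gamma^\top Q\Gamma\succeq0$.
\end{assumption}

Part (i) is the standard hypothesis for the single-agent problem. Part (ii) holds automatically for $\Gamma=I$, and it does not require $Q\Gamma$ to be symmetric. The \emph{scalar model} of \cite{zaman2020} is the case $A=a$, $B=b\neq0$, $Q=c_z>0$, $R=c_u>0$, $\Gamma=1$. It always satisfies Assumption~\ref{asm}.

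\section{Background: MFE Characterization}
\label{sec:MFE}

By Assumption~\ref{asm}(i) and standard regulator theory \cite{kwakernaak}, the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+\gamma A^\top PA-\gamma^2A^\top PB(R+\gamma B^\top PB)^{-1}B^\top PA
\end{equation}
has a unique solution $P\succ0$. Moreover $\rho(\sqrt\gamma H_P)<1$, where
\[
G_P:=-\gamma(R+\gamma B^\top PB)^{-1}B^\top,\qquad H_P:=(I+BG_PP)A .
\]
We measure trajectories in the norm
\[
\|\bar z\|_P^2:=\sum_{t\ge0}\gamma^t|\bar z_t|_P^2
\]
and let $\Zs$ be the space on which it is finite. This space contains all bounded sequences. Define the tracking law and its co-state by
\begin{equation}\label{eq:law}
\mu_t(z;\bar z):=G_P\big(PAz+\lambda_{t+1}(\bar z)\big),\qquad
\lambda_t(\bar z):=-\sum_{j\ge0}(\gamma H_P^\top)^jQ\Gamma\bar z_{t+j}.
\end{equation}
The mean-field update operator $\Ts:\Zs\to\Zs$ is
\begin{equation}\label{eq:T}
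\Ts(\bar z)_0:=\nu_0,\qquad \Ts(\bar z)_{t+1}:=A\bar z_t+B\mu_t(\bar z_t;\bar z).
\end{equation}
This is the vector form of the update executed by \cite[Alg.~1]{zaman2020}. Each step starts from the \emph{old} value $\bar z_t$, so $\Ts(\bar z)$ is in general not the mean trajectory generated by \eqref{eq:law}. The two maps do have the same fixed points. The next lemma is standard; compare \cite[Lemma~1, Thm.~1]{zaman2020}.

\begin{lemma}\label{lem:LQT}
For $\bar z\in\Zs$, the law \eqref{eq:law} has finite cost and generates the almost surely unique control that minimizes $J(\cdot,\bar z)$. A trajectory $\bar z\in\Zs$ is the mean-field of an MFE if and only if $\Ts(\bar z)=\bar z$.
\end{lemma}

\section{Approximate Computation of the MFE}
\label{sec:PI}

\subsection{Properties of the Mean-Field Update Operator}

Fix $r\in[-1,1]$. Following \cite{zaman2020}, call $\bar z$ \emph{$\tau$-latent} if $\bar z_{t+1}=r\bar z_t$ for all $t\ge\tau$. Their structural observation carries over to vectors.

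\begin{lemma}\label{lem:latent}
If $\bar z$ is $\tau$-latent, then $\lambda_t(\bar z)=-(I-\gamma rH_P^\top)^{-1}Q\Gamma\bar z_t$ for $t\ge\tau$, and $\Ts(\bar z)$ is $(\tau+1)$-latent.
\end{lemma}

For latent sequences, the series in \eqref{eq:law} and in $\|\cdot\|_P$ therefore reduce to finite expressions. The second property takes the place of the contraction assumption. It says that $\Ts$ is nonexpansive in $\|\cdot\|_P$, and it identifies a quantity that is dissipated at each update.

\begin{lemma}\label{lem:diss}
Let $\bar z,\hat z\in\Zs$ with $\bar z_0=\hat z_0$. Put $e=\bar z-\hat z$, $e'=\Ts(\bar z)-\Ts(\hat z)$ and $v_t=\mu_t(e_t;e)$. Then $e'_{t+1}=Ae_t+Bv_t$ and
\[
\|e'\|_P^2+\sum_{t\ge0}\gamma^t\big(|v_t|_R^2+|e_t|_{Q_\Gamma}^2\big)\le\|e\|_P^2 .
\]
\end{lemma}

Two quantities govern the speed of convergence. The first is the margin $\sigma\ge0$ defined by
\begin{equation}\label{eq:sigma}
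\sigma^2:=\min\big\{\,|\zeta v-\sqrt\gamma Av|_P^2+|v|_{Q_\Gamma}^2\ :\ \zeta\in\CC,\ |\zeta|=1,\ v\in\CC^d,\ |v|_P=1\big\}.
\end{equation}
It is positive unless $\ker Q_\Gamma$ contains an eigenvector of $A$ whose eigenvalue has modulus $\gamma^{-1/2}$. When $\sigma>0$, we set
\[
\kappa:=\big(2+\gamma\|P^{1/2}BR^{-1/2}\|^2\big)/\sigma^2 .
\]
The second quantity is an integer.

\begin{definition}
The \emph{critical subspace} $\Vs\subseteq\RR^d$ is the largest $A$-invariant subspace of $\ker Q(I-\Gamma)$ on which every eigenvalue of $A$ has modulus $\gamma^{-1/2}$. The \emph{critical index} $m$ is the size of the largest complex Jordan block of $A|_\Vs$, with $m=0$ if $\Vs=\{0\}$.
\end{definition}

For $\Gamma=I$, the conditions $\sigma>0$ and $m=0$ are equivalent. Both say that $A$ has no eigenvalue of modulus $\gamma^{-1/2}$.

\subsection{The Policy Iteration Algorithm and Its Convergence}

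Algorithm~\ref{alg} is the algorithm of \cite{zaman2020} in vector form, with a new stopping rule. By Lemma~\ref{lem:latent}, its iterates satisfy $\bar z^{(k+1)}=\Ts(\bar z^{(k)})$ and $\bar z^{(k)}$ is $k$-latent. Statements about $k\to\infty$ refer to these iterates with the stopping rule switched off.

\begin{algorithm}[h]
\caption{Policy iteration for multivariate LQ-MFGs}\label{alg}
\KwData{$A,B,Q,R,\Gamma,\gamma,\nu_0$, a ratio $r\in[-1,1]$, and a tolerance $\varepsilon>0$}
Solve \eqref{eq:dare}, and let $\bar z^{(0)}$ be $0$-latent with $\bar z^{(0)}_0=\nu_0$\;
\For{$k=0,1,2,\ldots$}{
 $\bar z^{(k+1)}_0\leftarrow\nu_0$\;
 \For{$t=0,\ldots,k$}{$\bar z^{(k+1)}_{t+1}\leftarrow A\bar z^{(k)}_t+B\mu_t(\bar z^{(k)}_t;\bar z^{(k)})$\;}
 Extend $\bar z^{(k+1)}$ as a $(k+1)$-latent sequence\;
 \If{$\sigma>0$ and $8\kappa\|\bar z^{(k+1)}-\bar z^{(k)}\|_P\le\varepsilon$}{\Return $\bar z^{(k)}$ and $\mu(\cdot;\bar z^{(k)})$\;}
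}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm} there is a real matrix $M_*$ with $\rho(M_*)\le\gamma^{-1/2}$ such that the following hold for all $\nu_0\in\RR^d$ and $r\in[-1,1]$, with $\bar z^*_t:=M_*^t\nu_0$.
\begin{enumerate}
\item[(a)] The pair $(\mu(\cdot;\bar z^*),\bar z^*)$ is an MFE. For every $t$ and $z$,
\[
\bar z^{(k)}_t\to\bar z^*_t\quad\text{and}\quad\mu_t(z;\bar z^{(k)})\to\mu_t(z;\bar z^*)\qquad\text{as }k\to\infty .
\]
If an MFE has its mean-field in $\Zs$, in particular if that mean-field is bounded, then the mean-field is $\bar z^*$.
\item[(b)] If $\sigma>0$, then $\bar z^*\in\Zs$, and for all $k\ge0$,
\[
\|\bar z^{(k)}-\bar z^*\|_P\le2^{1-k/(4\kappa)}\|\bar z^{(0)}-\bar z^*\|_P,\qquad
\|\bar z^{(k)}-\bar z^*\|_P\le8\kappa\|\bar z^{(k+1)}-\bar z^{(k)}\|_P .
\]
\item[(c)] If $m\ge1$, there are matrices $\Xi_t$, independent of $\nu_0$ and $r$, with $\Xi_1\neq0$, such that for each fixed $t$,
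\[
\bar z^{(k)}_t=\bar z^*_t+k^{-1/(2m)}\,\Xi_t\nu_0+o\big(k^{-1/(2m)}\big).
\]
If $m=0$, then $\bar z^{(k)}_t=\bar z^*_t+o(k^{-1/2})$ for each fixed $t$, even when $\sigma=0$.
\end{enumerate}
\end{theorem}

When $\sigma>0$, the algorithm thus terminates with error at most $\varepsilon$ in $\|\cdot\|_P$. This accuracy is reached as soon as $k\ge4\kappa\log_2(2\|\bar z^{(0)}-\bar z^*\|_P/\varepsilon)$. When $m\ge1$, the order $k^{-1/(2m)}$ is attained at $t=1$ for every $\nu_0$ outside the proper subspace $\ker\Xi_1$.

The guarantee of \cite{zaman2020} is uniform in $t$. To obtain uniform accuracy, we read a law of motion off the iterates. Since they are linear in $\nu_0$, there is a matrix $M_k$ with $\bar z^{(k)}_1=M_k\nu_0$ for all $\nu_0$. It is found by running the iteration from the $d$ coordinate vectors. The \emph{read-out} is the trajectory $(M_k^t\nu_0)_{t\ge0}$. In the scalar model we write $g_p,h_p$ for $G_P,H_P$, and we put
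\begin{equation}\label{eq:scalarconst}
c_p:=c_z|bg_p|,\qquad T_p^+:=|h_p|+\frac{c_p}{1-\gamma|h_p|},\qquad \chi:=\big(\sqrt\gamma\,|h_p|+\sqrt{c_p}\big)^2 .
\end{equation}
For $a\ge0$, $T_p^+$ is the contraction constant $T_p$ of \cite{zaman2020}. The case $a<0$ is discussed in Example~\ref{ex:scalar}.

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{asm}(i) hold and let $\Gamma=I$.
\begin{enumerate}
\item[(a)] If no eigenvalue of $A$ has modulus in $[1,1/\gamma]$, then $\rho(M_*)<1$ and, as $k\to\infty$,
\[
\sup_{t\ge0}\|M_k^t-M_*^t\|=O(\|M_k-M_*\|)=O\big(2^{-k/(4\kappa)}\big).
\]
Otherwise there is a $\nu_0$ for which no MFE has a mean-field that tends to zero.
\item[(b)] In the scalar model, $M_*=a$ if $\gamma a^2\le1$, and $M_*=1/(\gamma a)$ otherwise. If $r=0$, $a\ne0$ and $\gamma a^2\neq1$, then $\chi<1$, $\chi\le T_p^+$, and
\[
|M_k-M_*|\le\gamma^{-1/2}\chi^{k+1/2},\qquad |M_k-M_*|=\Theta\big(k^{-3/2}\chi^k\big).
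\]
\end{enumerate}
\end{theorem}

Finally, Assumption~\ref{asm}(ii) cannot be weakened to $\Gamma^\top Q\Gamma\preceq\beta^2Q$ for any $|\beta|>1$.

\begin{proposition}\label{prop:sharp}
For every $\gamma\in(0,1)$ and every real $\beta$ with $|\beta|>1$, there is a game with $d=1$ and $\Gamma=\beta$ that satisfies Assumption~\ref{asm}(i), and in which $(\bar z^{(k)}_1)_{k\ge0}$ is unbounded for $r=0$ and every $\nu_0\neq0$.
\end{proposition}

\section{Examples}
\label{sec:ex}

The numbers in this section come from the formulas above, not from simulation.

\begin{example}[Scalar model]\label{ex:scalar}
For $a\ne0$, the Riccati equation gives $h_p/a\in(0,1)$ and $c_p=(1-h_p/a)(1-\gamma ah_p)$. Hence
\[
1-T_p^+=\frac{h_p}{a}\cdot\frac{(1-|a|)(1-\gamma|a|)}{1-\gamma|h_p|}.
\]
So $T_p^+<1$ exactly when $|a|\notin[1,1/\gamma]$, which is the hypothesis of Theorem~\ref{thm:unif}(a). In that range the read-out with $r=0$ has uniform error $O(k^{-3/2}\chi^k)=o((T_p^+)^k)$. For the experiment in \cite[Sec.~V]{zaman2020}, whose reported constants correspond to $\gamma=0.9$, we get $\chi\approx0.877$ in place of $T_p=0.9305$.

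Theorem~\ref{thm:main} covers the remaining range as well, including the integrator $a=1$. There a notion of error weaker than the uniform one is needed. Indeed, if $1<|a|<1/\gamma$ and $\nu_0\ne0$, then $|M_*|>1$ and no bounded MFE exists.

The constant printed in \cite{zaman2020} is $T_p=|h_p|+c_p/|1-\gamma h_p|$. For $a<0$ it must be replaced by $T_p^+$. For instance, $a=-1$ gives $T_p<T_p^+=1$ and $\bar z^*_t=(-1)^t\nu_0$. Every iterate with $|r|<1$ tends to zero in $t$, so its uniform error is at least $|\nu_0|$.
\end{example}

\begin{example}[Jordan chains]
Let $A$ be a single upper Jordan block of size $d\ge2$ with real eigenvalue $a$. Let $B$ be the last coordinate vector, $Q\succ0$ and $\Gamma=I$. The first rows of $H_P$ and $A$ agree, so $\|H_P\|\ge1$. Conditions of the form used in \cite{zaman2020rl,aggarwal2022} therefore fail for all $Q$ and $R$. Theorem~\ref{thm:main} gives geometric convergence if $\gamma a^2\ne1$, and the exact order $k^{-1/(2d)}$ if $\gamma a^2=1$.
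\end{example}

\begin{example}[Networks of populations]
Consider finitely many populations with their own matrices $(A_i,B_i,R_i)$ and a common state weight $Q_0$, each satisfying Assumption~\ref{asm}(i). Population $i$ tracks $\sum_j\Omega_{ij}\bar z^j_t$, where $\Omega$ is an irreducible stochastic matrix with stationary distribution $\pi$. Stack one agent from each population and multiply the $i$th cost by $\pi_i$. This gives our model with $Q=\operatorname{diag}(\pi)\otimes Q_0$ and $\Gamma=\Omega\otimes I$, and Assumption~\ref{asm}(ii) follows from Jensen's inequality. As $P$ is block diagonal, the law \eqref{eq:law} splits across populations. Theorem~\ref{thm:main} thus applies to strongly connected directed networks at any coupling strength.
\end{example}

\section{Concluding Remarks and Future Directions}
\label{sec:conc}

Under Assumption~\ref{asm}, the policy iteration of \cite{zaman2020} converges in every dimension with no contraction condition. When the agents track the mean-field itself, the Jordan structure of $A$ on the circle of radius $\gamma^{-1/2}$ decides between a geometric and a polynomial rate, and it fixes the polynomial exponent. We have not determined the exact rate when $m=0$ and $\sigma=0$, which is possible only for $\Gamma\neq I$. For $d>1$ our uniform guarantee concerns the read-out, and we do not characterize when the raw iterates converge uniformly. It would also be useful to know whether a variant of the iteration avoids the critical slowdown, as doubling does for the classical Riccati iteration \cite{poloni2020}.

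\section*{Appendix}

\subsection*{Normalization}

Rescale states and mean-fields at time $t$ by $\gamma^{t/2}P^{1/2}$, and controls by $\gamma^{t/2}R^{1/2}$. Throughout the Appendix, $A,B,Q,\Gamma$ denote the transformed matrices
\[
\sqrt\gamma P^{1/2}AP^{-1/2},\qquad \sqrt\gamma P^{1/2}BR^{-1/2},\qquad P^{-1/2}QP^{-1/2},\qquad P^{1/2}\Gamma P^{-1/2}.
\]
The discount disappears, $P$ and $R$ become identities, and the noise at time $t$ has variance $O(\gamma^t)$. The norm $\|\cdot\|_P$ becomes the $\ell^2$ norm, written $\|\cdot\|$, and the critical circle becomes the unit circle. We write $x$ for a rescaled mean-field and $\nu=P^{1/2}\nu_0$. Put
\[
S=BB^\top,\qquad G=S(I+S)^{-1},\qquad H=(I-G)A,\qquad K=Q(I-\Gamma).
\]
Then $0\preceq G\prec I$, $I-G=(I+S)^{-1}$ and $\rho(H)<1$. Equation \eqref{eq:dare} reads
\begin{equation}\label{eq:ndare}
I=Q+A^\top(I-G)A .
\end{equation}
Let $y_t=y_t(x):=\sum_{j\ge0}(H^\top)^jQ\Gamma x_{t+j}$, which equals $-\gamma^{t/2}P^{-1/2}\lambda_t$. It satisfies $y_t=H^\top y_{t+1}+Q\Gamma x_t$, and the map $x\mapsto y$ is bounded on $\ell^2$. With $\mathsf x_t$ the rescaled state of the agent, \eqref{eq:law} and \eqref{eq:T} become
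\begin{equation}\label{eq:nlaw}
u_t=-B^\top(I-G)(A\mathsf x_t-y_{t+1}),\qquad \Ts(x)_{t+1}=Hx_t+Gy_{t+1}.
\end{equation}

For all $v,w\in\CC^d$ we have
\begin{align}
|Hv+Gw|^2+|B^\top(I-G)(Av-w)|^2&=|v|^2-|v|_Q^2+|w|_G^2,\label{eq:I1}\\
|H^\top w+Qv|^2&\le|w|^2-|w|_G^2+|v|_Q^2.\label{eq:I2}
\end{align}
For \eqref{eq:I1}, use $(I-G)S(I-G)=G(I-G)$. The cross terms cancel, so the left side is $|Av|_{I-G}^2+|w|_G^2$, and \eqref{eq:ndare} finishes the computation. For \eqref{eq:I2}, note that $[\,A^\top(I-G)^{1/2}\ \ Q^{1/2}\,]$ has orthonormal rows by \eqref{eq:ndare}, and apply it to the vector $((I-G)^{1/2}w,\,Q^{1/2}v)$.

For real $v$ we also have $2v^\top Kv=|(I-\Gamma)v|_Q^2+|v|_{Q_\Gamma}^2$. Thus $v^\top Kv\ge0$, with equality only if $Kv=0$. It follows that $K$, $K^\top$ and $K+K^\top$ have the same kernel, and hence
\begin{equation}\label{eq:K}
v^\top Kv\ge c|Kv|^2,\qquad |w^\top Kv|\le C|Kw||Kv|\qquad(v,w\in\RR^d).
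\end{equation}
Here and below, $c$ and $C$ are positive constants that depend only on the game and may change from line to line.

\subsection*{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:LQT}]
We first prove a criterion that will be used again. Let $x$ grow at most polynomially, let $(\mathsf x,u)$ follow \eqref{eq:nlaw}, and set $p_t=\mathsf x_t-y_t$. \emph{If both $p_t$ and $Q(\mathsf x_t-\Gamma x_t)$ have summable second moments, then $u$ has finite cost and is the unique optimal control.}

Write $\EE_t$ for expectation given $z_0,w_0,\ldots,w_{t-1}$. Since $\EE_t\mathsf x_{t+1}=H\mathsf x_t+Gy_{t+1}$, we have $\EE_tp_{t+1}=(I-G)(A\mathsf x_t-y_{t+1})$. Together with \eqref{eq:ndare}, this gives
\[
u_t=-B^\top\EE_tp_{t+1},\qquad p_t=Q(\mathsf x_t-\Gamma x_t)+A^\top\EE_tp_{t+1}.
\]
In particular the cost is finite. Let $(\mathsf x+\delta\mathsf x,u+\delta u)$ be another adapted pair of finite cost. Then $\delta\mathsf x_0=0$, $\delta\mathsf x_{t+1}=A\delta\mathsf x_t+B\delta u_t$, and $\sum_t\EE(|\delta\mathsf x_t|_Q^2+|\delta u_t|^2)<\infty$. Observability gives $|\delta\mathsf x_t|^2\le C\sum_{j=0}^{d-1}(|\delta\mathsf x_{t+j}|_Q^2+|\delta u_{t+j}|^2)$, so $\EE|\delta\mathsf x_t|^2\to0$. The cross term in the cost telescopes:
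\[
\sum_{t<n}\EE\big[\delta\mathsf x_t^\top Q(\mathsf x_t-\Gamma x_t)+\delta u_t^\top u_t\big]=-\EE[\delta\mathsf x_n^\top p_n]\to0 .
\]
The excess cost is therefore $\sum_t\EE(|\delta\mathsf x_t|_Q^2+|\delta u_t|^2)$, which proves the criterion.

If $x\in\ell^2$, then $y\in\ell^2$, and $\rho(H)<1$ gives $\sum_t\EE|\mathsf x_t|^2<\infty$. So the criterion applies. The optimal mean obeys $\EE\mathsf x_0=\nu$ and $\EE\mathsf x_{t+1}=H\EE\mathsf x_t+Gy_{t+1}$. By induction on $t$, it equals $x$ if and only if $\Ts(x)=x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:latent}]
Put $\bar r=\sqrt\gamma r$. For $t\ge\tau$, summing a geometric series gives $y_t=(I-\bar rH^\top)^{-1}Q\Gamma x_t$, which is the stated formula after rescaling. Hence $\Ts(x)_{t+1}=[H+\bar rG(I-\bar rH^\top)^{-1}Q\Gamma]x_t$ for $t\ge\tau$. The matrix in brackets does not depend on $t$, so $\Ts(x)_{t+2}=\bar r\,\Ts(x)_{t+1}$ for $t\ge\tau$.
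\end{proof}

Let $\Hs$ be the space of $\CC^d$-valued sequences $e\in\ell^2$ with $e_0=0$. The linear part of $\Ts$ is the operator $L$ on $\Hs$ given by $(Le)_{t+1}=He_t+Gy_{t+1}(e)$.

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
We prove the claim for every $e\in\Hs$, with $e'=Le$, $y=y(e)$ and $v_t=-B^\top(I-G)(Ae_t-y_{t+1})$. The relation $e'_{t+1}=Ae_t+Bv_t$ follows from $S(I-G)=G$. Apply \eqref{eq:I2} to $(v,w)=(\Gamma e_t,y_{t+1})$ and sum over $t\ge0$. Since $y\in\ell^2$, this gives $\sum_{t\ge1}|y_t|_G^2\le\sum_t|\Gamma e_t|_Q^2$. Now sum \eqref{eq:I1} with $(v,w)=(e_t,y_{t+1})$ to obtain
\[
\|Le\|^2+\sum_t|v_t|^2\le\|e\|^2-\sum_t\big(|e_t|_Q^2-|\Gamma e_t|_Q^2\big).\qedhere
\]
\end{proof}

In particular $\|L\|\le1$. For $f\in\Hs$ and $e^k=L^kf$, summing the inequality over $k$ gives
\begin{equation}\label{eq:total}
e^{k+1}_{t+1}=Ae^k_t+Bv^k_t,\qquad \sum_{k,t\ge0}\big(|v^k_t|^2+|e^k_t|_{Q_\Gamma}^2\big)\le\|f\|^2 .
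\end{equation}
Since $e^k_0=0$ for all $k$, induction on $t$ yields
\begin{equation}\label{eq:local}
\sum_{k\ge0}|(L^kf)_t|^2<\infty\qquad\text{for every }t\ge0\text{ and }f\in\Hs .
\end{equation}

\subsection*{The generating function of the iteration}

We encode the iterates in a matrix power series, in the manner of the first-passage matrices of structured Markov chains \cite{neuts}. Two classical facts are needed.

\emph{(F1) Jacobian criterion} \cite[Ch.~VIII, \S5]{lang}. If $n$ elements of a field extension of $\CC(s)$ satisfy $n$ polynomial equations over $\CC(s)$ whose Jacobian determinant at these elements is nonzero, then they are algebraic over $\CC(s)$.

\emph{(F2) Singularity analysis} \cite[Thms.~VI.1, VI.3, VI.5, VII.7]{flajolet}. Let $g$ be holomorphic in the open unit disc and algebraic over $\CC(s)$. It has finitely many singularities on the unit circle. Near each point $s_0$ of the circle it has a convergent Puiseux expansion in powers of $1-s/s_0$. If $\beta>0$ and $g(\theta s_0)=o((1-\theta)^{-\beta})$ as $\theta\uparrow1$ for every such $s_0$, then all exponents in these expansions exceed $-\beta$, and the $k$th Taylor coefficient of $g$ is $o(k^{\beta-1})$. The $k$th coefficient of $(1-s)^{-\beta}$ is asymptotic to a positive multiple of $k^{\beta-1}$.

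For $v\in\CC^d$, let $\iota v\in\Hs$ have entry $v$ at time $1$ and zeros elsewhere. Let $|s|<1$. Since $\|L\|\le1$, there is exactly one $\xi\in\ell^2$ with
\begin{equation}\label{eq:xi}
\xi_0=v,\qquad \xi_{t+1}=s\big(H\xi_t+Gy_{t+1}(\xi)\big)\quad(t\ge0).
\end{equation}
Its entries at times $t\ge1$ are those of $s(I-sL)^{-1}\iota Hv$. Define matrices $F(s)$ and $Z(s)$ by $F(s)v=\xi_1$ and $Z(s)v=sy_0(\xi)$. They are holomorphic in $s$, real for real $s$, and zero at $s=0$. The shifted sequence $(\xi_{t+1})_{t\ge0}$ solves \eqref{eq:xi} with initial value $\xi_1$. By uniqueness, $\xi_t=F^tv$ and $sy_t=Z\xi_t$. Hence $\rho(F(s))<1$ and
\begin{equation}\label{eq:FZ}
F=sH+GZF,\qquad Z=sQ\Gamma+H^\top ZF .
\end{equation}

\begin{lemma}\label{lem:gen}
The entries of $F$ and $Z$ are algebraic and bounded in the unit disc, and $\|Z(s)\|\le1$. As $s\uparrow1$ they have real limits $F_*$ and $Z_*$, with $\rho(F_*)\le1$. For $s\in(0,1]$ and $X:=I-Z$, the matrix $I+SX$ is invertible and
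\begin{equation}\label{eq:ric}
(I+SX)F=sA,\qquad X=(1-s)I+sK+A^\top XF .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian of the system \eqref{eq:FZ} with respect to $(F,Z)$ is the identity at $s=0$. So (F1), applied in the field of meromorphic germs at $0$, gives algebraicity.

Suppose that $0<|s|<1$ and $\|Z(s)\|\le1$. The vector $w=y_1(\xi)$ satisfies $w=Z(Hv+Gw)$, so \eqref{eq:I1} gives $|w|^2-|w|_G^2\le|v|^2-|v|_Q^2$. Then \eqref{eq:I2} gives
\[
|y_0|^2=|H^\top w+Q\Gamma v|^2\le|v|^2-|v|_Q^2+|\Gamma v|_Q^2\le|v|^2 .
\]
Thus $\|Z(s)\|\le|s|<1$. The set where $\|Z(s)\|\le1$ is therefore open and closed in the disc. It contains $0$, so it is the whole disc. Since $\|G\|<1$, the function $F=s(I-GZ)^{-1}H$ is bounded too. The Puiseux expansions at $s=1$ then have no negative powers, so the limits exist. They satisfy \eqref{eq:FZ} with $s=1$, and $\rho(F_*)\le1$ by continuity.

The first equation in \eqref{eq:ric}, and the invertibility, follow from $I+SX=(I+S)(I-GZ)$. For the second, \eqref{eq:FZ} gives $(I-G)ZF=sH-XF$. By \eqref{eq:ndare}, $H^\top ZF=s(I-Q)-A^\top XF$. Substitute this into the equation for $Z$.
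\end{proof}

From now on $\eta:=1-s$ and $X_*:=I-Z_*$. A \emph{path} is a real sequence $\omega'=(x'_t,u'_t)_{t\ge0}$ with $x'_{t+1}=Ax'_t+Bu'_t$. For $s\in(0,1]$ and $v\in\RR^d$, define $\omega^v=(x,u)$ by
\[
x_t=(F(s)/s)^tv,\qquad u_t=-B^\top X(s)x_{t+1}.
\]
By \eqref{eq:ric}, $\omega^v$ is a path, and for every path $\omega'$,
\begin{equation}\label{eq:green}
(x'_t)^\top Xx_t-s\,(x'_{t+1})^\top Xx_{t+1}=(x'_t)^\top(\eta I+sK)x_t+s\,(u'_t)^\top u_t .
\end{equation}
The quadratic form of $X$ is nonnegative, because $\|Z\|\le1$. Taking $\omega'=\omega^v$ and summing with weights $s^t$, we get
\begin{equation}\label{eq:energy}
\sum_ts^t\big(\eta|x_t|^2+s\,x_t^\top Kx_t+s|u_t|^2\big)\le v^\top X(s)v .
\end{equation}
We also note that a contraction and its transpose have the same fixed vectors. Therefore
\begin{equation}\label{eq:ker}
\ker X_*=\ker X_*^\top .
\end{equation}

\begin{lemma}\label{lem:V}
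The spectral subspace of $F_*$ for the eigenvalues of modulus one is $\Vs$. On $\Vs$ we have $X_*=0$ and $F_*=A$. The matrix $\tilde F_*:=(I+SX_*^\top)^{-1}A$ has spectral radius at most one, and its spectral subspace for the eigenvalues of modulus one is also $\Vs$.
\end{lemma}

\begin{proof}
Denote this spectral subspace of $F_*$ by $V$, and let $v\in V$. By \eqref{eq:energy} at $s=1$ and \eqref{eq:K}, the sequences $KF_*^tv$ and $B^\top X_*F_*^tv$ tend to zero. Their entries are sums of polynomials in $t$ times powers of unimodular numbers, so they vanish identically. Thus $K$ and $B^\top X_*$ vanish on $V$. By \eqref{eq:ric}, $F_*=A$ on $V$, and hence $V\subseteq\Vs$.

Next, \eqref{eq:ric} gives $A^\top X_*v=X_*(F_*|_V)^{-1}v$ for $v\in V$. So $X_*V$ is an $A^\top$-invariant subspace of $\ker B^\top$ on which $A^\top$ has only unimodular eigenvalues. Stabilizability forces $X_*V=\{0\}$. Consequently $X_*F_*^t$ decays exponentially.

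Now let $v\in\Vs$. Since $K^\top$ vanishes on $\Vs$, iterating \eqref{eq:ric} gives $v^\top X_*=(A^tv)^\top X_*F_*^t$. The right side tends to zero, because $A^tv$ grows at most polynomially. By \eqref{eq:ker}, $X_*$ vanishes on $\Vs$. Hence $F_*v=(I+SX_*)^{-1}Av=Av$, and $\Vs\subseteq V$.

For the last claim, Assumption~\ref{asm}(ii) lets us write $Q^{1/2}\Gamma=UQ^{1/2}$ with $\|U\|\le1$. Put $\tilde\Gamma=(Q^{1/2})^+U^\top Q^{1/2}$, where $+$ denotes the pseudoinverse. Then $\tilde\Gamma$ satisfies Assumption~\ref{asm}(ii), and $Q\tilde\Gamma=(Q\Gamma)^\top$. The game with coupling $\tilde\Gamma$ has $K^\top$ in place of $K$, so it has the same $\Vs$. By \eqref{eq:FZ}, $Z$ is the unique power series with $Z(0)=0$ and
\[
Z=s\big[Q\Gamma+H^\top Z(I-GZ)^{-1}H\big].
\]
Transposing this equation shows that the new game has $Z^\top$ in place of $Z$. It therefore has $\tilde F_*$ in place of $F_*$, and we apply to it what has already been proved.
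\end{proof}

\begin{lemma}\label{lem:exp}
Let $s\uparrow1$. If $m=0$, then $F(s)=F_*+O(\eta)$. If $m\ge1$, then $F(s)=F_*+\eta^{1/(2m)}(D_1+o(1))$ with $D_1\ne0$.
\end{lemma}

\begin{proof}
Put $\Delta=X(s)-X_*$. The first equation in \eqref{eq:ric} gives $\|F-F_*\|\le C(\eta+\|\Delta\|)$. The second equation in \eqref{eq:FZ} gives
\[
\Delta-H^\top\Delta F_*=\eta Q\Gamma-H^\top Z(F-F_*).
\]
The linear map on the left is invertible, since $\rho(H)\rho(F_*)<1$. So $\|\Delta\|\le C(\eta+\|F-F_*\|)$. Write the leading Puiseux term as $\Delta=\eta^\alpha(D+o(1))$, with $D\ne0$ and $\alpha>0$; set $\alpha=\infty$ if $\Delta\equiv0$. Since $F$ also has a Puiseux expansion, it suffices to show that $\alpha\ge1$ when $m=0$, and that $\alpha=1/(2m)$ when $m\ge1$.

\emph{Step 1: if $\alpha<1$, then $w^\top Dv\ne0$ for some $v,w\in\Vs$.}
By \eqref{eq:ric}, $X=\eta I+s[K+A^\top X(I+SX)^{-1}A]$. Subtract the same equation at $s=1$, and use
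\[
X(I+SX)^{-1}-X_*(I+SX_*)^{-1}=(I+X_*S)^{-1}\Delta(I+SX)^{-1}.
\]
The result is $\Delta=\eta Z_*+\tilde F_*^\top\Delta F(s)$. If $\alpha<1$, this implies $D=\tilde F_*^\top DF_*$. Hence $w^\top Dv=(\tilde F_*^tw)^\top DF_*^tv$ for all $t$. The powers of $F_*$ and $\tilde F_*$ grow at most polynomially. So $w^\top Dv=0$ whenever $v$ lies in the stable subspace of $F_*$ or $w$ lies in that of $\tilde F_*$. By Lemma~\ref{lem:V}, $\Vs$ is a complement of each of these subspaces. As $D\ne0$, the claim follows.

This settles the case $m=0$. From now on $m\ge1$ and $s$ is close to $1$. Note that $w^\top\Delta v=w^\top X(s)v$ for $v,w\in\Vs$.

\emph{Step 2: $|w^\top X(s)v|\le C\eta^{1/(2m)}$ for unit vectors $v,w\in\Vs$.}
For paths $\omega=(x,u)$ and $\omega'=(x',u')$, put
\[
\Ns(\omega)^2=\sum_ts^t\big(\eta|x_t|^2+|Kx_t|^2+|u_t|^2\big),\qquad
\Bs(\omega,\omega')=\sum_ts^t\big[(x'_t)^\top(\eta I+sK)x_t+s(u'_t)^\top u_t\big].
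\]
By \eqref{eq:K} and \eqref{eq:energy},
\begin{equation}\label{eq:coer}
c\,\Ns(\omega^v)^2\le v^\top Xv,\qquad |\Bs(\omega,\omega')|\le C\,\Ns(\omega)\Ns(\omega').
\end{equation}
Summing \eqref{eq:green} gives $\Bs(\omega^v,\omega')=(x'_0)^\top Xv$ whenever $\Ns(\omega')<\infty$. Suppose that each unit vector $v\in\Vs$ is the initial state of a path $\hat\omega^v$ with $\Ns(\hat\omega^v)^2\le C\eta^{1/(2m)}$. As in C\'ea's lemma, $v^\top Xv=\Bs(\omega^v,\hat\omega^v)$ and \eqref{eq:coer} give $\Ns(\omega^v)\le C\Ns(\hat\omega^v)$. Then $|w^\top Xv|=|\Bs(\omega^v,\hat\omega^w)|\le C\eta^{1/(2m)}$, as claimed.

We construct $\hat\omega^v$ with the parametric Lyapunov equation of low-gain design \cite{zhou2009}. Let $\Pi$ be the projection onto $\Vs$ along the stable subspace of $F_*$. In an orthonormal basis of $\Vs$, put $A_c=A|_\Vs$ and $B_c=\Pi B$, and let $n=\dim\Vs$. The pair $(F_*,B)$ arises from $(A,B)$ by feedback, so it is stabilizable. Hence $(A_c,B_c)$ is controllable. For $\theta\in[1/2,1)$, let
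\[
W=\sum_{t\ge1}\theta^tA_c^{-t}B_cB_c^\top(A_c^{-t})^\top\succ0,\qquad \hat A=W^{-1/2}A_cW^{1/2},\qquad\hat B=W^{-1/2}B_c .
\]
Then $\hat A\hat A^\top=\theta(I+\hat B\hat B^\top)$. Since $|\det A_c|=1$, we get $1+\|\hat B\|^2\le\det(I+\hat B\hat B^\top)=\theta^{-n}$. So $\|\hat B\|^2\le C(1-\theta)$ and $\|\hat A\|\le C$. It follows that $\|W^{-1/2}A_c^jB_c\|^2=\|\hat A^j\hat B\|^2\le C(1-\theta)$ for $0\le j<n$. By controllability, $\|W^{-1}\|\le C(1-\theta)$. The input $\hat u_t=-\theta^{t+1}B_c^\top(A_c^{-t-1})^\top W^{-1}v$ therefore satisfies
\[
\sum_{t\ge0}A_c^{-t-1}B_c\hat u_t=-v,\qquad\sum_{t\ge0}\theta^{-t-1}|\hat u_t|^2=v^\top W^{-1}v\le C(1-\theta).
\]
Define $\hat\omega^v=(x,u)$ by
\[
x_0=v,\qquad x_{t+1}=F_*x_t+B\hat u_t,\qquad u_t=\hat u_t-B^\top X_*F_*x_t .
\]
This is a path, by \eqref{eq:ric}. Its stable component starts at zero, so $\sum_t|(I-\Pi)x_t|^2\le C(1-\theta)$. Since $K$ and $X_*F_*$ vanish on $\Vs$, also $\sum_t(|Kx_t|^2+|u_t|^2)\le C(1-\theta)$. The critical component is $\Pi x_t=-\sum_{j\ge t}A_c^{t-j-1}B_c\hat u_j$. From $\|A_c^{-j}\|\le Cj^{m-1}$ for $j\ge1$ and the Cauchy--Schwarz inequality,
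\[
|\Pi x_t|^2\le C(1-\theta)\sum_{j\ge t}(j-t+1)^{2m-2}\theta^{j+1}\le C\theta^t(1-\theta)^{2-2m}.
\]
Thus $\Ns(\hat\omega^v)^2\le C[\eta(1-\theta)^{1-2m}+(1-\theta)]$. The choice $1-\theta=\eta^{1/(2m)}$ completes the step.

\emph{Step 3: $v^\top X(s)v\ge c\eta^{1/(2m)}$ for some $v\in\Vs$.}
Choose a real unit vector $v\in\Vs$ whose component in some generalized eigenspace of $A|_\Vs$ generates a Jordan chain of length $m$. Then $|A^tv|\ge c(1+t)^{m-1}$ for all $t\ge0$. Write $\omega^v=(x,u)$ and $\delta=v^\top X(s)v$. By \eqref{eq:coer}, $\Ns(\omega^v)^2\le C\delta$. In particular $\eta\le C\delta$.

Decompose $x_t=x_t^c+x_t^\perp$ with $x_t^c\in\Vs$ and $x_t^\perp\in\Vs^\perp$. Let $A_\perp$ be the compression of $A$ to $\Vs^\perp$. Since $\Vs$ is invariant and contained in $\ker K$,
\[
x_0^\perp=0,\qquad x_{t+1}^\perp=A_\perp x_t^\perp+(Bu_t)^\perp,\qquad Kx_t^\perp=Kx_t .
\]
No eigenvector of $A_\perp$ with unimodular eigenvalue lies in $\ker K$, for its real and imaginary parts would enlarge $\Vs$. By compactness,
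\[
|(\zeta I-\sqrt sA_\perp)w|^2+|Kw|^2\ge c|w|^2
\]
for all $w$ in the complexification of $\Vs^\perp$, all $|\zeta|=1$, and all $s$ near $1$. Apply Parseval's identity to the square-summable sequence $s^{t/2}x_t^\perp$, extended by zero to $t<0$. It gives $\sum_ts^t|x_t^\perp|^2\le C\delta$. Therefore
\[
x^c_{t+1}=Ax^c_t+q_t,\qquad q_t:=(Ax_t^\perp+Bu_t)^c,\qquad\sum_ts^t|q_t|^2\le C\delta .
\]
Let $N=\lfloor c_0/\delta\rfloor$ for a small constant $c_0>0$. Then $N\eta\le Cc_0\le1/2$, so $s^N\ge1/2$. By Cauchy--Schwarz, $\sum_{t<N}|q_t|\le C\sqrt{c_0}$. Hence $|x_t^c-A^tv|\le C\sqrt{c_0}(1+t)^{m-1}$ for $t\le N$. These constants $C$ do not depend on $c_0$, so we can fix $c_0$ small enough that $|x_t|\ge c(1+t)^{m-1}$ for $t\le N$. Then
\[
\delta\ge c\,\eta\sum_{t\le N}s^t|x_t|^2\ge c\,\eta(N+1)^{2m-1}\ge c\,\eta\,\delta^{1-2m},
\]
which is the claim.

Step 3 gives $\alpha\le1/(2m)<1$. Steps 1 and 2 then give $\alpha\ge1/(2m)$.
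\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x^*_t=F_*^t\nu$ and $M_*=\gamma^{-1/2}P^{-1/2}F_*P^{1/2}$. Let $x^k$ be the rescaled iterates. We prove (c), then (a), then (b).

\emph{Part (c).} Let $\bar r=\sqrt\gamma r$, and let $f\in\Hs$ have entries $f_t=\bar r^t\nu$ for $t\ge1$. At times $t\ge1$, the iterate $x^k$ agrees with $L^kf+\sum_{j<k}L^j\iota H\nu$. Hence, for $t\ge1$ and $|s|<1$,
\begin{equation}\label{eq:gf}
\sum_{k\ge0}s^k(x^k_t-x^*_t)=g_t(s)+\frac{F(s)^t-F_*^t}{1-s}\,\nu,\qquad g_t(s):=\big((I-sL)^{-1}f\big)_t .
\end{equation}

If $r=0$, then $g_t=0$. Otherwise put $\phi=\bar r^{-1}H+G(I-\bar rH^\top)^{-1}Q\Gamma$. For small $s$,
\[
g_t(s)=\big(\bar r^tI-F(s)^t\big)(I-s\phi)^{-1}\nu .
\]
Indeed, the right side is square-summable and vanishes at $t=0$. By \eqref{eq:xi} and the computation in Lemma~\ref{lem:latent}, it solves $(I-sL)g=f$. So $g_t$ is algebraic. Its coefficients are square-summable by \eqref{eq:local}, and Cauchy--Schwarz then gives $g_t(s)=o((1-|s|)^{-1/2})$ as $|s|\uparrow1$. By (F2), the coefficients of $g_t$ are $o(k^{-1/2})$.

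The function $(F(s)^t-F_*^t)/(1-s)$ is algebraic, and it is bounded along every radius that does not end at $1$. If $m=0$, Lemma~\ref{lem:exp} shows that it is bounded along that radius too. Its coefficients are then $o(k^{-1/2})$, by (F2) with $\beta=1/2$.

If $m\ge1$, put $\alpha=1/(2m)$. Lemma~\ref{lem:exp} gives $F(s)^t=F_*^t+\eta^\alpha(D_t+o(1))$ as $s\uparrow1$, where $D_t=\sum_{j<t}F_*^jD_1F_*^{t-1-j}$. By (F2) with $\beta=1-\alpha$, the algebraic function
\[
\frac{F(s)^t-F_*^t}{1-s}-(1-s)^{\alpha-1}D_t
\]
has coefficients $o(k^{-\alpha})$. The coefficients of $(1-s)^{\alpha-1}$ are asymptotic to a positive multiple of $k^{-\alpha}$. Since $\alpha\le1/2$, the contribution of $g_t$ to \eqref{eq:gf} is of smaller order. This proves (c), with $\Xi_0=0$ and $\Xi_t$ a positive multiple of $P^{-1/2}D_tP^{1/2}$.

\emph{Part (a).} By (c), $x^k_t\to x^*_t$ for every $t$. The sequence $x^*$ grows at most polynomially. Iterating the second equation of \eqref{eq:FZ} at $s=1$ gives $y_t(x^*)=Z_*x^*_t$. The first equation then gives $x^*_{t+1}=Hx^*_t+Gy_{t+1}(x^*)$.

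Under the law \eqref{eq:nlaw} for $x^*$, the deviation $n_t=\mathsf x_t-x^*_t$ thus follows the stable recursion with matrix $H$, driven by the noise alone. So $\EE n_t=0$ and $\sum_t\EE|n_t|^2<\infty$. Moreover
\[
p_t=n_t+X_*x^*_t,\qquad Q(\mathsf x_t-\Gamma x^*_t)=Qn_t+Kx^*_t .
\]
By Lemma~\ref{lem:V}, $X_*x^*_t$ and $Kx^*_t$ decay exponentially. The criterion in the proof of Lemma~\ref{lem:LQT} now shows that the law is optimal and has finite cost. Hence the pair is an MFE.

For the policies, note that $Gy_{t+1}(x^k)=x^{k+1}_{t+1}-Hx^k_t\to Gy_{t+1}(x^*)$. The matrix $B^\top(I-G)$ vanishes on $\ker G$. So the law \eqref{eq:nlaw} depends on $y_{t+1}$ only through a linear function of $Gy_{t+1}$, and the policies converge.

If $\hat x\in\ell^2$ is the mean-field of an MFE, then $\Ts(\hat x)=\hat x$ by Lemma~\ref{lem:LQT}. So $x^k-\hat x=L^k(x^0-\hat x)$, which tends to zero at every time by \eqref{eq:local}. Hence $\hat x=x^*$.

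\emph{Part (b).} Let $f\in\Hs$ be arbitrary, and let $e^k=L^kf$ and $v^k$ be as in \eqref{eq:total}. Extend both by zero to $t<0$. The recursion in \eqref{eq:total} then holds for all integers $t$. By \eqref{eq:sigma} and Parseval's identity, every finitely supported sequence $(\psi_k)_{k\in\mathbb Z}$ in $\CC^d$ satisfies
\[
\sigma^2\sum_k|\psi_k|^2\le\sum_k\big(|\psi_{k+1}-A\psi_k|^2+|\psi_k|_{Q_\Gamma}^2\big).
\]
We apply this along diagonals of the array $(e^k_t)$. For $i\in\mathbb Z$, take $\psi_k=e^k_{k+i}$ if $0\le k\le n$, and $\psi_k=0$ otherwise. Then $\psi_{k+1}-A\psi_k=Bv^k_{k+i}$ for $0\le k<n$. The indices $k=-1$ and $k=n$ contribute $|\psi_0|^2$ and $|A\psi_n|^2$. Summing over $i$ and using \eqref{eq:total}, we get
\[
\sigma^2\sum_{k=0}^n\|e^k\|^2\le\|f\|^2+(1+\|B\|^2)\|f\|^2+\|A\|^2\|e^n\|^2 .
\]
The right side is bounded in $n$, so $\|e^n\|\to0$. Letting $n\to\infty$ gives $\sum_k\|L^kf\|^2\le\kappa\|f\|^2$. In particular $\kappa\ge1$.

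Take $n=\lfloor4\kappa\rfloor$. The norms $\|L^kf\|$ are nonincreasing in $k$, so $(n+1)\|L^nf\|^2\le\kappa\|f\|^2$. Thus $\|L^n\|\le1/2$, and
\[
\|L^k\|\le2^{-\lfloor k/n\rfloor}\le2^{1-k/(4\kappa)},\qquad\|(I-L)^{-1}\|\le2n\le8\kappa .
\]
The iterates therefore converge in $\ell^2$ to a fixed point of $\Ts$, which is $x^*$ by (a). The two bounds follow from $x^k-x^*=L^k(x^0-x^*)$ and $x^k-x^{k+1}=(I-L)(x^k-x^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
(a) Here $K=0$, so $X_*=A^\top X_*F_*$ and $(I+SX_*)F_*=A$. We first check that $F_*$ obeys the pole-reflection rule familiar from minimum-energy control \cite{kwakernaak}.

Let $F_*v=\zeta v$ with $v\neq0$. If $X_*v=0$, then $Av=\zeta v$. Otherwise $X_*v=\zeta A^\top X_*v$ shows that $1/\zeta$ is an eigenvalue of $A$. Conversely, let $Av=\zeta v$ with $v\ne0$. Then $v^\top X_*(I-\zeta F_*)=0$. So either $1/\zeta$ is an eigenvalue of $F_*$, or $v^\top X_*=0$. In the latter case $X_*v=0$ by \eqref{eq:ker}, and $F_*v=\zeta v$. Both matrices are real and $\rho(F_*)\le1$. Hence the spectrum of $F_*$ is obtained from that of $A$ by replacing each $\zeta$ with $|\zeta|>1$ by $1/\zeta$.

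In the original units, an eigenvalue $a$ of the state matrix thus yields the eigenvalue $a$ of $M_*$ if $\gamma|a|^2\le1$, and the eigenvalue $1/(\gamma a)$ otherwise. So $\rho(M_*)<1$ if and only if no such $a$ has modulus in $[1,1/\gamma]$.

In that case $\sigma>0$, and Theorem~\ref{thm:main}(b) gives $\|M_k-M_*\|=O(2^{-k/(4\kappa)})$. Choose an operator norm $\|\cdot\|'$ and $\theta<1$ with $\|M_*\|'<\theta$. For large $k$ we have $\|M_k\|'\le\theta$, and then $\|M_k^t-M_*^t\|'\le t\theta^{t-1}\|M_k-M_*\|'$. This gives the uniform bound.

If instead $\rho(M_*)\ge1$, choose $\nu_0$ with $M_*^t\nu_0\not\to0$. An equilibrium mean-field that tends to zero would lie in $\Zs$. By Theorem~\ref{thm:main}(a) it would equal $(M_*^t\nu_0)_t$, a contradiction.

(b) The value of $M_*$ was found in (a). In the normalized scalar game, $A=\sqrt\gamma a$, $H=\sqrt\gamma h_p$, and $c_p=GQ=(1-H/A)(1-AH)$. For later use, let $\Gamma=\beta$ be any real number. Eliminating $Z$ from \eqref{eq:FZ} gives
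\begin{equation}\label{eq:scalarF}
F=sH+\frac{s\beta c_pF}{1-HF},\qquad\text{that is,}\qquad HF^2-\big(1+s(H^2-\beta c_p)\big)F+sH=0 .
\end{equation}
Since $F(0)=0$,
\begin{equation}\label{eq:sqrt}
F(s)=\frac{1+s(H^2-\beta c_p)-\sqrt{(1-\chi_+s)(1-\chi_-s)}}{2H},\qquad\chi_\pm=\big(|H|\pm\sqrt{\beta c_p}\big)^2 .
\end{equation}

Now take $\beta=1$, so that $0\le\chi_-<\chi_+=\chi$. We have $\chi<1$, because $|H|<1$ and
\[
(1-|H|)^2-c_p=|H|(1-|A|)^2/|A|>0 .
\]
By Cauchy--Schwarz, $\chi\le H^2/q+c_p/(1-q)$ for every $q\in(0,1)$. The choice $q=\gamma|h_p|$ gives $\chi\le T_p^+$.

Write $F(s)=\sum_jF_js^j$. The first equation in \eqref{eq:scalarF} shows, by induction on $j$, that $F_j/H\ge0$. For $r=0$, \eqref{eq:gf} gives $\sqrt\gamma M_k=\sum_{j\le k}F_j$. Hence $\sqrt\gamma\,|M_k-M_*|=\sum_{j>k}|F_j|$. At $s=1/\chi$ the two roots of the quadratic in \eqref{eq:scalarF} coincide, and their product is $1/\chi$. By monotone convergence, $\sum_j|F_j|\chi^{-j}=\chi^{-1/2}$. Therefore $\sum_{j>k}|F_j|\le\chi^{k+1/2}$. Finally, the only singularity of \eqref{eq:sqrt} on $|s|=1/\chi$ is a square-root branch point. So $|F_j|$ is asymptotic to a positive multiple of $j^{-3/2}\chi^j$ \cite[Thms.~VI.1, VI.3]{flajolet}. Summing over $j>k$ gives the exact order.
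\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The operator $L$ is bounded for every $\beta$. So \eqref{eq:xi}, \eqref{eq:FZ} and \eqref{eq:sqrt} remain valid for small $|s|$, and for $r=0$ we still have $x^k_1=\sum_{j\le k}F_j\nu$.

Take $a=\gamma^{-1/2}$ and $b=c_z=1$. Then $A=1$, $H=1/(1+S)$ and $c_p=(1-H)^2$, where $S=\gamma P/c_u\ge\gamma/c_u$. As $c_u\downarrow0$ we have $H\to0$ and $|\chi_\pm|\to|\beta|>1$. Fix $c_u$ so small that $|\chi_+|>1$. Since $\chi_+\neq\chi_-$, the radicand in \eqref{eq:sqrt} has a simple zero at $1/\chi_+$. The radius of convergence of $F$ is therefore less than one. So the coefficients $F_j$ are unbounded, and hence so are their partial sums.
\end{proof}

\begin{thebibliography}{99}

\bibitem{huang2006} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~3, pp.~221--252, 2006.

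\bibitem{lasry2007} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, no.~1, pp.~229--260, 2007.

\bibitem{huang2007} M.~Huang, P.~E. Caines, and R.~P. Malham\'e, ``Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1560--1571, 2007.

\bibitem{zaman2020} M.~A. uz~Zaman, K.~Zhang, E.~Miehling, and T.~Ba\c{s}ar, ``Approximate equilibrium computation for discrete-time linear-quadratic mean-field games,'' in \emph{Proc. American Control Conf.}, 2020, arXiv:2003.13195.

\bibitem{zaman2020rl} M.~A. uz~Zaman, K.~Zhang, E.~Miehling, and T.~Ba\c{s}ar, ``Reinforcement learning in non-stationary discrete-time linear-quadratic mean-field games,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, arXiv:2009.04350.

\bibitem{aggarwal2022} S.~Aggarwal, M.~A. uz~Zaman, and T.~Ba\c{s}ar, ``Linear quadratic mean-field games with communication constraints,'' arXiv:2203.05686, 2022.

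\bibitem{aydin2026var} U.~Ayd{\i}n and T.~Ba\c{s}ar, ``Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games,'' arXiv:2605.23906, 2026.

\bibitem{yan2026} J.~Yan, U.~Ayd{\i}n, and T.~Ba\c{s}ar, ``Horizon-independent contraction for continuous-time discounted regularized mean-field games,'' arXiv:2608.27723, 2026.

\bibitem{aydin2026mono} U.~Ayd{\i}n, T.~Ba\c{s}ar, and N.~Saldi, ``Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games,'' arXiv:2608.15079, 2026.

\bibitem{grammatico2016} S.~Grammatico, F.~Parise, M.~Colombino, and J.~Lygeros, ``Decentralized convergence to Nash equilibria in constrained deterministic mean field control,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~11, 2016, arXiv:1410.4421.

\bibitem{chen2018} X.~Chen and M.~Huang, ``Linear-quadratic mean field control: The Hamiltonian matrix and invariant subspace method,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, arXiv:1801.02306.

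\bibitem{kwakernaak} H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.

\bibitem{poloni2020} F.~Poloni, ``Iterative and doubling algorithms for Riccati-type matrix equations: A comparative introduction,'' arXiv:2005.08903, 2020.

\bibitem{neuts} M.~F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type and Their Applications}. Marcel Dekker, 1989.

\bibitem{lang} S.~Lang, \emph{Algebra}, rev. 3rd~ed. Springer, 2002.

\bibitem{flajolet} P.~Flajolet and R.~Sedgewick, \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{zhou2009} B.~Zhou, Z.~Lin, and G.-R. Duan, ``A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems,'' \emph{Automatica}, vol.~45, no.~1, 2009.

\end{thebibliography}

\end{document}
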